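# A SHORT PROOF OF THE RESIDUAL A POSTERIORI ESTIMATE FOR OPTIMAL CONTROL WITH POINTWISE GRADIENT STATE-CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the a posteriori error estimate of Hintermüller, Hinze and Hoppe for elliptic optimal control with a pointwise bound on the gradient of the state. As in their work, the state equation is taken to be stable in $W^{1,r}_0$, and the optimality system is assumed to have a solution with adjoint state in $W^{1,s}_0$, $1/r+1/s=1$. The proof rests on one error identity and Galerkin orthogonality. It needs no auxiliary boundary value problem, no dual problem and no bound on the discrete multipliers. For $r=2$ the estimator is the original one. For $r\ne2$ its local terms are rescaled, and examples show that the estimate with the original scaling is false for $r>2$.

*Mathematics subject classification:* 65N30, 65N15, 49K20, 49M25.
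*Key words:* A posteriori errors, Pointwise gradient constraints, State constraints, Galerkin orthogonality, Low regularity.

## 1. Introduction

We are concerned with finite element approximations of

$$\left\{\begin{array}{ll}\text{minimize} & J(y,u):=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2\quad\text{over }(y,u)\in W_0^{1,r}(\Omega)\times L^2(\Omega)\\ \text{subject to} & Ay=u+f,\qquad |\nabla y|\le\psi\ \text{ a.e. in }\Omega.\end{array}\right.\tag{P}$$

Here $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded domain, $A$ is a symmetric elliptic operator of second order, $\alpha>0$, and $y_d,f,\psi\in L^2(\Omega)$ with $\operatorname{ess\,inf}\psi>0$.

Multipliers for such constraints were studied by Casas and Fernández [2] and, on non-smooth polygons, by Wollner [12]. For bounds on the state itself, a posteriori estimates can be found in [6, 9]. For (P), Hintermüller, Hinze and Hoppe [5, Theorem 4.1] estimate the errors in state and control by residual estimators and one term containing the multiplier $w$ of the constraint. No Slater point is required.

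The argument in [5], which is the only one we know, introduces an intermediate state and an intermediate adjoint state and estimates each by a stability inequality. It then uses a mesh-independent bound on the divergence of the discrete multiplier. That bound is derived from a discrete Fenchel dual and the inequality [5, (3.2)]. For $r=2$, applying this inequality to the functional $a(v_h,\cdot)$ would give $\|\nabla v_h\|\le C\|v_h\|$ for all finite element functions, with $C$ independent of the mesh. There is thus good reason to avoid it.

In the present note the intermediate states, the dual problem and the multiplier bound all disappear. We subtract the two optimality systems and test each error equation with the error of the other. Both residuals vanish on the finite element space, so they can be evaluated at the *exact* state and adjoint state. No a priori bound on any discrete quantity is then needed, and the meshes need only be shape regular.

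The tools are known. Cross-testing of this kind underlies the analysis of control constraints by Gaspoz, Kreuzer, Veeser and Wollner [3]; see also [8]. Weighting each residual by the approximation error of the opposite variable is the principle of Becker, Kapp and Rannacher [1]. The residual bound is the classical one [11], and the use of the sign of the discrete multiplier is taken from [5]. Our contribution is the observation that these steps suffice.

Two points in the statement of [5, Theorem 4.1] require care.

- *Scaling.* The local weights printed there are those of the case $r=2$. With these weights the theorem is false for every $r>2$. We prove it with the original estimator for $r=2$, and with the usual $W^{1,r}$ weights for $r\neq2$.
- *Constants.* The term containing $w$ has no sign. It therefore carries its own constant, as it does in the proof in [5]. A single constant for the whole right-hand side is possible on fine meshes under the mild assumptions of Remark 4.3, but not on all meshes.

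Sections 2 and 3 fix the hypotheses and the two optimality systems. Section 4 contains the theorem and its proof. The examples in Section 5 justify the two points above and play no part in the proof.

**Notation.** We write $\|\cdot\|_{t,D}$ for the norm of $L^t(D)$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. The space $W_0^{1,t}=W_0^{1,t}(\Omega)$ is normed by $\|v\|_{1,t}:=\|\nabla v\|_{t,\Omega}$. The exponent conjugate to $t$ is $t'$, and $\langle\cdot,\cdot\rangle$ is the pairing of $W^{-1,s}$ with $W_0^{1,r}$. The symbol $\lesssim$ hides a constant independent of the mesh size.

## 2. Optimality Characterization

Let $A=-\operatorname{div}(\kappa\nabla\cdot)+d$, with bounded coefficients and symmetric $\kappa$. Suppose that the form
$$a(z,v):=(\kappa\nabla z,\nabla v)+(dz,v)$$
is $H_0^1$-elliptic. Fix $1<r<\infty$ and $s:=r'$. We assume
$$W_0^{1,r},\,W_0^{1,s}\hookrightarrow L^2(\Omega),\qquad \|z\|_{1,r}\le C\sup_{\|v\|_{1,s}\le1}a(z,v)\quad\forall z\in W_0^{1,r}.\tag{2.1}$$
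These properties are used in [5] as well; see (4.10), (4.20) and the proof of Theorem 4.1 there. They always hold for $r=2$. The embeddings are a restriction only if $n=3$, where they mean $6/5\le r\le6$.

Put $K:=\{z\in W_0^{1,r}:|\nabla z|\le\psi\text{ a.e.}\}$. The optimality system for
$$(y,u,p,w)\in W_0^{1,r}\times L^2(\Omega)\times W_0^{1,s}\times W^{-1,s}$$
is
$$a(y,v)=(f+u,v)\qquad\forall v\in W_0^{1,s},\tag{2.2a}$$
$$a(z,p)=(y-y_d,z)+\langle w,z\rangle\qquad\forall z\in W_0^{1,r},\tag{2.2b}$$
$$p+\alpha u=0,\tag{2.2c}$$
$$y\in K,\qquad\langle w,z-y\rangle\le0\quad\forall z\in K.\tag{2.2d}$$
As in [5, Theorem 4.1], a solution with this regularity is part of the hypothesis.

## 3. Discrete Problem

Let $\mathcal T_h$ be a conforming, shape regular simplicial mesh of $\Omega$, with $\kappa$ Lipschitz on each element. Denote the set of interior faces by $\mathcal E_h$ and the diameters of elements and faces by $h_T$ and $h_E$. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, and set
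$$\operatorname{dist}_t(v):=\inf_{v_h\in V_h}\|v-v_h\|_{1,t}.$$

For $1<q<\infty$ and $v\in W_0^{1,q}$, the Scott–Zhang interpolant $\Pi_hv\in V_h$ [10] and the scaled trace inequality give, with $\phi:=v-\Pi_hv$,
$$\sum_{T\in\mathcal T_h}\Big(h_T^{-q}\|\phi\|_{q,T}^q+\|\nabla\phi\|_{q,T}^q\Big)+\sum_{E\in\mathcal E_h}h_E^{1-q}\|\phi\|_{q,E}^q\lesssim\|v\|_{1,q}^q.\tag{3.1}$$
Curved boundary elements may be admitted whenever (3.1) holds. If $n=1$ we take the nodal interpolant. Then $\phi$ vanishes on all faces, and all face sums are omitted.

Let $\psi_h$ be the elementwise mean of $\psi$. The discrete problem is to minimize $J(y_h,u_h)$ over $V_h\times L^2(\Omega)$ subject to (3.2a) below and $|\nabla y_h|\le\psi_h$. It is strictly convex, and $(0,-f)$ is strictly feasible. Its solution is therefore characterized by the existence of $p_h\in V_h$ and a piecewise constant vector field $\boldsymbol\mu_h$ such that
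$$a(y_h,v_h)=(f+u_h,v_h)\qquad\forall v_h\in V_h,\tag{3.2a}$$
$$a(v_h,p_h)=(y_h-y_d,v_h)+(\boldsymbol\mu_h,\nabla v_h)\qquad\forall v_h\in V_h,\tag{3.2b}$$
$$p_h+\alpha u_h=0,\tag{3.2c}$$
and, on each $T\in\mathcal T_h$,
$$|\nabla y_h|\le\psi_h,\qquad\boldsymbol\mu_h\cdot(\mathbf q-\nabla y_h)\le0\quad\forall\mathbf q\in\mathbb R^n,\ |\mathbf q|\le\psi_h.\tag{3.2d}$$
This is the system [5, (3.6)], with the last condition written element by element.

## 4. Residual Based a Posteriori Error Estimator

For $g\in L^2(\Omega)$ and an elementwise Lipschitz field $\boldsymbol\sigma$, define
$$\eta_t(g,\boldsymbol\sigma):=\Big(\sum_{T\in\mathcal T_h}h_T^t\|g+\operatorname{div}\boldsymbol\sigma\|_{t,T}^t+\sum_{E\in\mathcal E_h}h_E\|[\boldsymbol\sigma\cdot\boldsymbol\nu]\|_{t,E}^t\Big)^{1/t},\tag{4.1}$$
where $[\boldsymbol\sigma\cdot\boldsymbol\nu]$ is the jump of the normal component. The estimators for the state and the adjoint state are
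$$\eta_y:=\eta_r(f+u_h-dy_h,\ \kappa\nabla y_h),\qquad\eta_p:=\eta_s(y_h-y_d-dp_h,\ \kappa\nabla p_h-\boldsymbol\mu_h).\tag{4.2}$$

**Theorem 4.1.** *Assume (2.1), and let $(y,u,p,w)$ and $(y_h,u_h,p_h,\boldsymbol\mu_h)$ solve (2.2) and (3.2). Then*
$$\|y-y_h\|^2+\frac\alpha2\|u-u_h\|^2\le C_0(\eta_y+\eta_p^2)-\langle w,y-y_h\rangle,\tag{4.3}$$
$$c_0\big(\|y-y_h\|_{1,r}^2+\|u-u_h\|^2\big)\le\eta_y^2+C_0(\eta_y+\eta_p^2)-\langle w,y-y_h\rangle.\tag{4.4}$$
*The constants $c_0,C_0>0$ depend only on $\alpha$, $\|y\|_{1,r}$, $\|p\|_{1,s}$ and the constants in (2.1) and (3.1).*

These are the estimates (4.5) and (4.4) of [5], respectively. We prepare the proof with two lemmas on the residuals
$$R_y(v):=(f+u_h,v)-a(y_h,v),\qquad R_p(z):=(y_h-y_d,z)+(\boldsymbol\mu_h,\nabla z)-a(z,p_h).$$
By (3.2a) and (3.2b), both vanish on $V_h$.

**Lemma 4.1.** *For all $v\in W_0^{1,s}$ and $z\in W_0^{1,r}$,*
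$$|R_y(v)|\lesssim\eta_y\operatorname{dist}_s(v),\qquad|R_p(z)|\lesssim\eta_p\operatorname{dist}_r(z).$$

*Proof.* Each residual has the form $R(v)=(g,v)-(\boldsymbol\sigma,\nabla v)$, with $(t,g,\boldsymbol\sigma)$ as in (4.2). With $\phi=v-\Pi_hv$, integration by parts gives
$$R(v)=R(\phi)=\sum_T\int_T(g+\operatorname{div}\boldsymbol\sigma)\,\phi-\sum_E\int_E[\boldsymbol\sigma\cdot\boldsymbol\nu]\,\phi.$$
Hölder's inequality and (3.1) with $q=t'$ yield $|R(v)|\lesssim\eta_t(g,\boldsymbol\sigma)\|v\|_{1,t'}$. Now replace $v$ by $v-v_h$, for any $v_h\in V_h$. □

**Lemma 4.2.** *The error $e:=y-y_h$ satisfies*
$$\|e\|^2+\alpha\|u-u_h\|^2+\langle w,e\rangle\le R_y(p)-R_p(y).\tag{4.5}$$

*Proof.* By (2.2a), (2.2b) and the definition of the residuals,
$$a(e,v)=(u-u_h,v)+R_y(v)\qquad\forall v\in W_0^{1,s},\tag{4.6}$$
$$a(z,p-p_h)=(e,z)+\langle w,z\rangle-(\boldsymbol\mu_h,\nabla z)+R_p(z)\qquad\forall z\in W_0^{1,r}.$$
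Choose $v=p-p_h=-\alpha(u-u_h)$ and $z=e$, so that the left-hand sides agree. Since $R_y(p_h)=R_p(y_h)=0$, we obtain
$$\|e\|^2+\alpha\|u-u_h\|^2+\langle w,e\rangle=R_y(p)-R_p(y)+(\boldsymbol\mu_h,\nabla e).$$
The mean $\mathbf q_T$ of $\nabla y$ over $T$ satisfies $|\mathbf q_T|\le\psi_h|_T$, because $|\nabla y|\le\psi$. Hence (3.2d) gives
$$(\boldsymbol\mu_h,\nabla e)=\sum_T\int_T\boldsymbol\mu_h\cdot(\mathbf q_T-\nabla y_h)\le0.\qquad\square$$

*Proof of Theorem 4.1.* From (4.6), (2.1) and Lemma 4.1 we get
$$\|e\|_{1,r}\lesssim\|u-u_h\|+\eta_y.\tag{4.7}$$
Comparing $y$ with the two discrete functions $0$ and $y_h$, we find
$$\operatorname{dist}_r(y)\le\min\{\|y\|_{1,r},\|e\|_{1,r}\}\lesssim\|u-u_h\|+\min\{1,\eta_y\}\le\|u-u_h\|+\eta_y^{1/2}.$$
Also $\operatorname{dist}_s(p)\le\|p\|_{1,s}$. Lemma 4.1 and Young's inequality therefore give
$$R_y(p)-R_p(y)\le C\big(\eta_y+\eta_p\|u-u_h\|+\eta_p\eta_y^{1/2}\big)\le\frac\alpha2\|u-u_h\|^2+C_0(\eta_y+\eta_p^2).$$
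Together with (4.5), this proves (4.3). By (4.7),
$$\|e\|_{1,r}^2+\|u-u_h\|^2\lesssim\eta_y^2+\frac\alpha2\|u-u_h\|^2,$$
and inserting (4.3) proves (4.4). □

**Remark 4.1 (The original estimator).** Let $\tilde\eta_y,\tilde\eta_p$ be the estimators of [5, (4.1)–(4.3)]. They use the same element residuals and jumps as (4.2), but measure them by $h_T\|\cdot\|_{2,T}$ and $h_E^{1/2}\|\cdot\|_{2,E}$ before summing in $\ell^r$ and $\ell^s$.

For $r=2$ we have $\eta_y=\tilde\eta_y$ and $\eta_p\le\tilde\eta_p$, so Theorem 4.1 contains the original statement. For $r>2$, Hölder's inequality gives $\eta_p\lesssim\tilde\eta_p$, so only the state estimator has to be changed. For $r<2$, which the requirement $\hat V\subset H_0^1(\Omega)$ in [5, Section 2.1] excludes, we make no claim about the original weights.

The estimators enter our proof only as upper bounds for the dual norms of $R_y$ and $R_p$. Theorem 4.1 therefore holds with $\tilde\eta_y,\tilde\eta_p$ in every situation in which they are such bounds.

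**Remark 4.2 (Data in $L^2$).** If $t>2$, the sum (4.1) may be infinite for $L^2$ data. In that case one may replace $h_T\|\cdot\|_{t,T}$ by $h_T^{1-\theta}\|\cdot\|_{2,T}$, where $\theta:=n(1/2-1/t)$. Indeed, the scaled embedding $W^{1,t'}(T)\hookrightarrow L^2(T)$ reads
$$h_T^{\theta-1}\|\phi\|_{2,T}\lesssim h_T^{-1}\|\phi\|_{t',T}+\|\nabla\phi\|_{t',T},$$
so (3.1) gives Lemma 4.1 as before.

**Remark 4.3 (A single constant).** Suppose in addition that the solution operator $G=A^{-1}:L^2(\Omega)\to W_0^{1,r}$ exists, as in [5], and that $(n,r)\ne(3,6)$. Then $W_0^{1,s}\hookrightarrow L^2(\Omega)$ is compact, and so is $G$ by (2.1). Hence, as $h:=\max h_T\to0$,
$$\delta_h:=\operatorname{dist}_s(p)+\sup_{\|g\|\le1}\operatorname{dist}_r(Gg)\to0.$$
We have $\operatorname{dist}_r(y)\lesssim\delta_h$. Moreover, (4.6) gives $\|e-G(u-u_h)\|_{1,r}\lesssim\eta_y$, so that $\operatorname{dist}_r(y)\lesssim\delta_h\|u-u_h\|+\eta_y$. Combining the two bounds,
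$$\operatorname{dist}_r(y)\lesssim\delta_h\|u-u_h\|+(\delta_h\eta_y)^{1/2}.$$
With this and $\operatorname{dist}_s(p)\le\delta_h$, the proof above yields $C_0\lesssim\delta_h^{1/2}$ once $\delta_h\le1$. On all sufficiently fine meshes one may thus take $C_0=1$.

## 5. Examples

### 5.1. Example 1 with active constraint

This example shows that, for every $r>2$, both (4.3) and (4.4) fail with $\tilde\eta_y,\tilde\eta_p$ in place of $\eta_y,\eta_p$, whatever the constants.

Let $\Omega=(0,4)$, $Ay=-y''$, $\alpha\ge1$, and
$$y=y_d=\tfrac12x(4-x),\qquad\psi=\max\{1,|2-x|\}.$$
Define the bounded nonnegative function
$$m(x):=\sum_{j\ge1}j^{-2}\big(1+\sin(2\pi2^jx)\big)\ \text{ on }(0,1),\qquad m:=0\ \text{ on }[1,4),$$
and let $\bar m$ be its mean over $\Omega$. Put
$$u(x):=\int_0^x(\bar m-m),\qquad p:=-\alpha u,\qquad f:=1-u,\qquad\langle w,z\rangle:=\alpha\int_\Omega mz'.$$
Since $y'=\psi$ on $(0,1)$, the system (2.2) holds for every $r$.

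Take the uniform mesh of width $h=2^{-k}$, $k\ge1$. On $(0,1)$ the difference $\psi-\psi_h$ is the sawtooth function $\frac h\pi\sum_{l\ge1}l^{-1}\sin(2\pi lx/h)$. All its sine coefficients are nonnegative, and $y_h'\le\psi_h$. Keeping only the term $j=k$, $l=1$, we obtain
$$\langle w,y-y_h\rangle\ge\alpha\int_0^1m(\psi-\psi_h)\ge\frac{\alpha h}{2\pi k^2}.\tag{5.1}$$

The constraint $|y_h'|\le2$ bounds $y_h$ in $L^\infty$, and $J(y_h,u_h)\le J(0,-f)$ bounds $\|u_h\|$. Both bounds are uniform in $h$ and $\alpha\ge1$. The face terms vanish because $h_E=0$. For $r=2$ it follows that
$$\eta_y+\eta_p\le Ch,\qquad C\text{ independent of }\alpha.\tag{5.2}$$

Fix $\alpha$. By (4.3) with $r=2$, together with (5.1) and (5.2), we have $\|u-u_h\|\lesssim h^{1/2}$. Since $f+u_h=1+(u_h-u)$, we get for $r>2$
$$\tilde\eta_y\lesssim h^{3/2-1/r}+h\|u-u_h\|\lesssim h^{3/2-1/r},\qquad\tilde\eta_p^2\lesssim h^{3-2/s}=h^{1+2/r}.$$
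Both are $o(h/k^2)$. By (5.1), the right-hand sides of the two estimates are negative for large $k$, which proves the claim.

Now let $r=2$, fix $k$ and take $\alpha$ large. Then (5.1) and (5.2) give
$$\eta_y^2+\eta_y+\eta_p^2-\langle w,y-y_h\rangle<0.$$
So a single constant for the whole right-hand side cannot serve on all meshes, even when $r=2$.

### 5.2. Example 2 with inactive constraint

The proof of [5, Lemma 4.1] uses local $L^r$ and $L^s$ norms instead of $L^2$ norms, but keeps the face weight $h_E^{1/2}$. We show that (4.4) fails under this reading too, even with $w=0$. In this subsection $\tilde\eta_y,\tilde\eta_p$ may be formed with either choice of local norms.

Let $\Omega=(-1,1)^2\setminus([0,1)\times(-1,0])$, $A=-\Delta$, $\alpha=1$ and $r=4$. We use two known facts.

- On a bounded planar Lipschitz domain, $\Delta:W_0^{1,t}\to W^{-1,t}$ is an isomorphism for $4/3\le t\le4$ [7, Theorem 0.5]. Hence (2.1) holds.
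- On this domain, $A^{-1}$ maps $L^2$ boundedly into $H^{1+\sigma}$ for every $\sigma<2/3$ [4]. We take $\sigma=3/5$.

In polar coordinates put
$$y=y_d=\chi(\rho)\rho^{2/3}\sin(2\varphi/3),\qquad f=-\Delta y\in L^\infty(\Omega),\qquad u=p=w=0,$$
where $\chi$ is smooth, equals $1$ near $0$ and vanishes for $\rho\ge1/2$. Refine a fixed triangulation uniformly, so that $h=h_k\sim2^{-k}$. Let $(y_h,u_h,p_h)$ solve the discrete problem *without* the gradient constraint.

The Ritz projection $z_h$ of $y$ satisfies $\|y-z_h\|_{1,2}\lesssim h^{3/5}$ and, by the Aubin–Nitsche argument, $\|y-z_h\|\lesssim h^{6/5}$. From $J(y_h,u_h)\le J(z_h,0)$ and the discrete state and adjoint equations we infer
$$\|y-y_h\|+\|u_h\|+\|p_h\|_{1,2}\lesssim h^{6/5},\qquad\|y-y_h\|_{1,2}\lesssim h^{3/5}.\tag{5.3}$$
Consequently
$$\psi:=1+|\nabla y|+\sum_k|\nabla(y-y_{h_k})|$$
belongs to $L^2(\Omega)$. With this bound, (2.2) holds, and (3.2) holds on every mesh with $\boldsymbol\mu_h=0$.

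Let $j_E$ be the constant normal jump of $\nabla y_h$ across $E$, and let $\omega_E$ be the union of the two adjacent triangles. The fractional Poincaré inequality gives
$$h|j_E|\lesssim\inf_{\mathbf c\in\mathbb R^2}\|\nabla y_h-\mathbf c\|_{2,\omega_E}\lesssim\|\nabla(y-y_h)\|_{2,\omega_E}+h^{3/5}|\nabla y|_{H^{3/5}(\omega_E)}.$$
Thus $(\sum_Eh^2|j_E|^2)^{1/2}\lesssim h^{3/5}$. Each face term of $\tilde\eta_y$ is at most $Ch^{3/4}|j_E|$. The element terms contribute $O(h)$, since $u_h=-p_h$ is bounded in $L^4$. Therefore
$$\tilde\eta_y\lesssim h^{3/5-1/4}=h^{7/20}.$$
The $O(h^{-2})$ local terms of $\tilde\eta_p$ have $\ell^2$-norm at most $C(h\|y-y_h\|+\|p_h\|_{1,2})$. By (5.3) and Hölder's inequality, $\tilde\eta_p\lesssim h^{-1/2}h^{6/5}=h^{7/10}$.

The right-hand side of (4.4), formed with these estimators, is thus $O(h^{7/20})$. On the other hand, $\nabla y$ is homogeneous of degree $-1/3$ near the origin. For a small triangle $T$ at the origin, scaling gives
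$$\|y-y_h\|_{1,4}^2\ge\inf_{\mathbf c\in\mathbb R^2}\|\nabla y-\mathbf c\|_{4,T}^2\gtrsim h^{1/3}.$$
As $1/3<7/20$, the estimate fails for small $h$.
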